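# A Short Convergence Proof for a Norm-Relaxed Algorithm with Identification Function

Claude

*Autonomous unpublished manuscript*

**Abstract** The convergence theorems of Jian, Wei, Zeng and Pan for their norm-relaxed algorithm are given a short, self-contained proof. Under linear independence of the active gradients, boundedness of the iterates, and bounded, uniformly positive definite matrices in the subproblem, the KKT residual tends to zero and has the same order as the search direction. If in addition the data are twice continuously differentiable and the Dennis–Moré condition holds at one accumulation point, the whole sequence converges to that point superlinearly. The proof of this rate needs no active-set identification, isolatedness of the solution or bound on the distance to it. In particular, the strong second-order sufficient condition can be deleted from the original superlinear convergence theorem.

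**Keywords** General constraints, norm-relaxed algorithm, KKT residual, global convergence, superlinear convergence

**Chinese Library Classification** O22

## 0 Introduction

The subject of this paper is a method for the nonlinear program

$$
(\mathrm P)\qquad \begin{array}{ll}\min & f(x)\\ \text{s.t.} & g_j(x)\le 0,\quad j\in I_1=\{1,\dots,m'\},\\ & g_j(x)=0,\quad j\in I_2=\{m'+1,\dots,m\},\end{array}
$$

with smooth $f,g_j:R^n\to R$. Mayne and Polak [2] brought such problems within reach of feasible direction methods by passing to

$$
(\mathrm P_c)\qquad \min\ F_c(x)=f(x)-c\sum_{j\in I_2}g_j(x)\quad \text{s.t.}\quad g_j(x)\le 0,\ \ j\in I=I_1\cup I_2 .
$$

Norm-relaxed direction finding subproblems were introduced by Cawood and Kostreva [3] and generalized by Chen and Kostreva [4]. Later developments include the feasible SQP method of Lawrence and Tits [5] and the methods of Jian et al. [6–8].

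Jian, Wei, Zeng and Pan [1] combined these ideas with a working set built from an identification function. They proved global convergence and, without strict complementarity, superlinear convergence. Their route to the rate has five stages:

1. The working set eventually equals the active set, by a theorem of Facchinei, Fischer and Kanzow [9].
2. The limit is an isolated KKT point.
3. The whole sequence therefore converges.
4. The unit step is accepted, for which the reader is referred to [8].
5. The rate is superlinear, for which the reader is referred to [7].

Several first-order lemmas are also referred to [6]. We know of no other analysis of this algorithm.

There is also a general local theory of SQP without strict complementarity, due to Bonnans [10] and to Fernández, Izmailov and Solodov [11], and continued in [12, 13]. It derives the primal rate from an error bound, which estimates the distance to the solution by the KKT residual under second-order sufficiency or noncriticality. That theory covers situations not treated here. However, it concerns full steps of a sequence already known to converge, so its rate theorems replace only the last of the five stages.

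In this paper the residual is compared with the *step* rather than with the distance to the solution. Let $d^k$ be the search direction and $R_k$ the KKT residual at $x^k$. The proof reduces to

$$
R_k=O(\|d^k\|),\qquad \|d^k\|=O(R_k),\qquad R_{k+1}=o(\|d^k\|). \tag{0.1}
$$

The first two estimates need only the first-order Assumptions A1–A3 below, and the first yields global convergence. The third needs second derivatives and the Dennis–Moré condition A5. The last two together give $\|d^{k+1}\|=o(\|d^k\|)$, and summing a geometric series gives both convergence and its rate.

The gains are the following:

- Stages 1–3 are no longer needed for the rate, and stage 5 becomes a geometric series.
- One linear identity replaces the separate arguments for boundedness of the multipliers, their convergence, and the passage from $(\mathrm P_c)$ to (P).
- Only calculus, compactness and the KKT conditions of a convex quadratic program are used.
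- Superlinear convergence is obtained under the assumptions of [1] with the second-order sufficient condition A4(ii) deleted.

Several ingredients are borrowed. Without constraints, (0.1) is the familiar reasoning behind the condition of Dennis and Moré [14]. The multiplier estimate is of the type of Glad and Polak [15]. The shift and monotonicity argument in Lemma 2.3 is a standard device in error bounds for variational inequalities; compare Pang [16]. Wu, Wang and Hu [13] compare step and residual in both directions for stabilized SQP, with the upper bound on the step resting on an error bound. The use of the preceding iterate in Theorem 2.1 is taken from [1]. The Taylor expansions for the unit step follow the usual pattern for feasible SQP [5, 8, 17]. Trapping a sequence by summing its steps is common in work on nonisolated solutions [18].

The algorithm is left unchanged, so we report no new numerical experiments.

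## 1 Description of algorithm

Norms are Euclidean, and minima of vectors are componentwise. Let $g=(g_j,\ j\in I)$ and let $e\in R^m$ be the indicator vector of $I_2$, so that $F_c=f-ce^Tg$. Put

$$
X^+=\{x:\ g(x)\le0\},\qquad I(x)=\{j\in I_1:\ g_j(x)=0\}\cup I_2,\qquad L(x,\lambda)=f(x)+\lambda^Tg(x).
$$

The assumptions are numbered as in [1]. As usual, differentiability on $X^+$ means differentiability on an open set containing it.

**Assumption A1** $f$ and $g$ are of class $C^1$ on $X^+$.

**Assumption A2** At each $x\in X^+$, the family $\{\nabla g_j(x):\ j\in I(x)\}$ is linearly independent.

Let $N(x)=(\nabla g_j(x),\ j\in I)$, and let $N_J(x)$ consist of its columns indexed by $J$. Let $D(x)$ be diagonal, with entries $|g_j(x)|$ for $j\in I_1$ and $0$ for $j\in I_2$. Set $M(x)=N(x)^TN(x)+D(x)$.

**Lemma 1.1** Assume A1 and A2, and let $x\in X^+$.

(i) $M(x)$ is positive definite.

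(ii) Let $B$ be positive definite, $J\subseteq I$, and $G=\mathrm{diag}(G_j,\ j\in J)$ with all $G_j\ge0$ and $G_j>0$ for $j\notin I(x)$. Then $\begin{pmatrix}B&N_J(x)\\ N_J(x)^T&-G\end{pmatrix}$ is nonsingular.

**Proof** If $v^TMv=0$, then $Nv=0$ and $v$ is supported on $I(x)$, so $v=0$. A null vector $(p,h)$ of the matrix in (ii) satisfies $p^TBp+h^TGh=0$. Hence $p=0$, $h$ is supported on $I(x)$, and $N_Jh=0$, so $h=0$. ∎

The multiplier estimate and the KKT residual are

$$
\pi(x)=-M(x)^{-1}N(x)^T\nabla f(x),\qquad
R(x)=\left\|\begin{pmatrix}\nabla_xL(x,\pi(x))\\ \min\{-g_{I_1}(x),\pi_{I_1}(x)\}\\ g_{I_2}(x)\end{pmatrix}\right\| .
$$

Both are continuous on $X^+$, and $R(x)=0$ says that $(x,\pi(x))$ is a KKT pair of (P). With $R_k=R(x^k)$, the identification function of [1] has the value $R_k^{1/2}$, and the working set is

$$
I_k=\{j\in I_1:\ g_j(x^k)\ge -R_k^{1/2}\}\cup I_2. \tag{1.1}
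$$

Fix $\gamma_0>0$ and a positive vector $\gamma=(\gamma_1,\dots,\gamma_m)^T$. Given $x^k\in X^+$, $c_k,\eta_k>0$ and a symmetric positive definite $B_k$, the subproblem is

$$
\begin{array}{ll}\min\limits_{z,d}& \gamma_0z+\frac12d^TB_kd\\ \text{s.t.}&\nabla F_{c_k}(x^k)^Td\le\gamma_0z,\\ & g_j(x^k)+\nabla g_j(x^k)^Td\le\gamma_j\eta_kz,\quad j\in I_k.\end{array}\tag{1.2}
$$

Eliminating $z$ leaves a strongly convex function of $d$, so there is a unique solution $(z_k,d^k)$. The constraints are linear, so multipliers $\mu_0^k\ge0$ and $\mu_j^k\ge0$ $(j\in I_k)$ exist. Fix any choice, set $\mu_j^k=0$ for $j\in I\setminus I_k$, and write $\mu^k=(\mu_j^k,\ j\in I)$. Define

$$
s^k=\eta_kz_k\gamma-g(x^k)-N(x^k)^Td^k,\qquad \ell_k(x)=\mu_0^kF_{c_k}(x)+(\mu^k)^Tg(x).
$$

The KKT conditions of (1.2) give

$$
\gamma_0\mu_0^k+\eta_k\gamma^T\mu^k=\gamma_0,\qquad \nabla\ell_k(x^k)=-B_kd^k, \tag{1.3}
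$$

$$
\mu_0^k\big(\nabla F_{c_k}(x^k)^Td^k-\gamma_0z_k\big)=0,\qquad s_j^k\ge0\ \ (j\in I_k),\qquad \mu_j^ks_j^k=0\ \ (j\in I). \tag{1.4}
$$

In particular $\mu_0^k\le1$. Multiply the second equation of (1.3) by $d^k$, and use (1.4) and the first equation. Together with the first constraint of (1.2), this gives

$$
(d^k)^TB_kd^k+\sum_{j\in I}\mu_j^k|g_j(x^k)|=-\gamma_0z_k\le-\nabla F_{c_k}(x^k)^Td^k. \tag{1.5}
$$

Thus $z_k\le0$, with equality exactly when $d^k=0$.

The correction $\tilde d^k$ is obtained from

$$
V_k\begin{pmatrix}\tilde d^k\\ h^k\end{pmatrix}=\begin{pmatrix}0\\ -\big(\omega_k+g_j(x^k+d^k)+s_j^k\big)_{j\in I_k}\end{pmatrix},\qquad
V_k=\begin{pmatrix}B_k&N_{I_k}(x^k)\\ N_{I_k}(x^k)^T&-G_k\end{pmatrix}, \tag{1.6}
$$

where $G_k=\mathrm{diag}(G_j^k,\ j\in I_k)$ and

$$
G_j^k=|g_j(x^k)|\,(s_j^k+\eta_k|z_k|+\|d^k\|),\qquad \omega_k=\max\{\|d^k\|^\tau,\ \eta_k^\nu|z_k|\,\|d^k\|\}.
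$$

This is the system (1.14)–(1.17) of [1], written with the slacks $s^k$.

**Algorithm** (Jian, Wei, Zeng and Pan [1])

*Step 0.* Fix $\alpha\in(0,\frac12)$, $\beta,\nu\in(0,1)$, $\tau\in(2,3)$, positive $a_0,\xi,\zeta,c_{-1},\iota,r$, and $\delta_1,\delta_2\ge0$ not both zero. Take $x^0\in X^+$, a symmetric positive definite $B_0$, $\eta_0=a_0$ and $k=0$.

*Step 1.* Form $I_k$ by (1.1).

*Step 2.* If $I_2\neq\emptyset$ and $\sigma_k=\max_{j\in I_2}|\pi_j(x^k)|+\iota$ exceeds $c_{k-1}$, put $c_k=\max\{\sigma_k,c_{k-1}+r\}$. Otherwise put $c_k=c_{k-1}$.

*Step 3.* Solve (1.2), and stop if $d^k=0$.

*Step 4.* Solve (1.6), and replace $\tilde d^k$ by $0$ if $\|\tilde d^k\|>\|d^k\|$.

*Step 5.* With $x^k(t)=x^k+td^k+t^2\tilde d^k$, let $t_k$ be the largest $t\in\{1,\beta,\beta^2,\dots\}$ such that

$$
F_{c_k}(x^k(t))\le F_{c_k}(x^k)+\alpha t\nabla F_{c_k}(x^k)^Td^k,\qquad g(x^k(t))\le0. \tag{1.7}
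$$

*Step 6.* Put $x^{k+1}=x^k(t_k)$ and $\eta_{k+1}=\min\{a_0,\ \delta_1\|d^k\|^\xi+\delta_2|z_k|^\zeta\}$. Choose a symmetric positive definite $B_{k+1}$, increase $k$ by one, and return to Step 1.

**Lemma 1.2** Under A1 and A2 the algorithm is well defined.

**Proof** Let $d^k\ne0$. Then $z_k<0$, $\eta_{k+1}>0$, and $V_k$ is nonsingular by Lemma 1.1(ii). As $t\downarrow0$, the constraints of (1.2) and $g(x^k)\le0$ give

$$
\begin{aligned}
&F_{c_k}(x^k(t))-F_{c_k}(x^k)-\alpha t\nabla F_{c_k}(x^k)^Td^k\le(1-\alpha)\gamma_0z_kt+o(t),\\
&g_j(x^k(t))\le\gamma_j\eta_kz_kt+o(t)\qquad (j\in I_k),\\
&g_j(x^k(t))=g_j(x^k)+O(t),\quad g_j(x^k)<-R_k^{1/2}\qquad (j\notin I_k).
\end{aligned}\tag{1.8}
$$

So (1.7) holds for all small $t>0$. ∎

## 2 Global convergence

From now on the sequence $\{x^k\}$ is infinite. Finite termination is covered by Remark 1.

**Assumption A3** $\{x^k\}$ is bounded, and there are $a,b>0$ with $a\|d\|^2\le d^TB_kd\le b\|d\|^2$ for all $d$ and $k$.

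The closure of $\{x^k\}$ is then a compact subset of $X^+$. On it, $\nabla f$, $g$, $N$, $M^{-1}$, $\pi$ and $R$ are bounded and uniformly continuous. Constants in $O(\cdot)$ are independent of the iteration indices.

**Lemma 2.1** Under A1–A3, $c_k$ is eventually constant, $\{d^k\}$ and $\{z_k\}$ are bounded, and

$$
a\|d^k\|^2\le\gamma_0|z_k|=O(\|d^k\|). \tag{2.1}
$$

**Proof** Each change increases $c_k$ by at least $r$, and a change occurs only if $c_{k-1}<\sup_i\sigma_i<\infty$. So there are finitely many changes. Now (1.5) gives (2.1), which implies the boundedness. ∎

Discarding finitely many iterations, we take $c_k\equiv c$ and write $F=F_c$. Put

$$
u^k=\pi(x^k)+ce,\qquad \phi^k=\min\{-g(x^k),u^k\}.
$$

Step 2 ensures $u_j^k\ge\iota$ for $j\in I_2$. Since $De=0$, at $x^k$ we have

$$
Mu^k=-N^T\nabla F,\qquad \nabla F+Nu^k=\nabla_xL(x^k,\pi(x^k)). \tag{2.2}
$$

On $I_1$, $\phi^k$ is the middle block of the vector defining $R_k$. On $I_2$, it satisfies $\min\{|g_j(x^k)|,\iota\}\le\phi_j^k\le|g_j(x^k)|$. As $g(x^k)$ is bounded, it follows that

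$$
\max\{\|\nabla F+Nu^k\|,\ \|\phi^k\|\}\le R_k=O\big(\|\nabla F+Nu^k\|+\|\phi^k\|\big). \tag{2.3}
$$

We measure how well the multipliers of iteration $k$ fit a point $x$ by

$$
E_k(x)=\|\nabla\ell_k(x)\|+\sum_{j\in I:\ \mu_j^k>0}(1+\mu_j^k)\,|g_j(x)|.
$$

The next lemma gives the first estimate of (0.1) when $i=k$. It will give the third when $i=k+1$.

**Lemma 2.2** Assume A1–A3. Then

(i) $\|\mu^k-\mu_0^ku^i\|+R_i=O(E_k(x^i))$ for all $i$ and $k$;

(ii) $\|\mu^k-\mu_0^ku^k\|+R_k=O(\|d^k\|)$. In particular $\{\mu^k\}$ is bounded.

**Proof** (i) Evaluate all functions at $x^i$. Write $E=E_k(x^i)$, $\mu=\mu^k$, $\mu_0=\mu_0^k$ and $v=\mu-\mu_0u^i$. By (2.2),

$$
Mv=N^T\nabla\ell_k+D\mu .
$$

Hence $v=O(E)$. Since $0\le\min\{-\mu_0g_j,\mu_j\}\le E$ for every $j$, we obtain

$$
\mu_0(\nabla F+Nu^i)=\nabla\ell_k-Nv=O(E),\qquad \mu_0\phi^i=\min\{-\mu_0g,\ \mu-v\}=O(E).
$$

So $\mu_0R_i=O(E)$ by (2.3). Also, (1.3) and $\eta_k\le a_0$ give $1=O(\mu_0+\|\mu\|)=O(\mu_0+E)$. Multiplying by the bounded quantity $R_i$ yields $R_i=O(\mu_0R_i+E)=O(E)$.

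(ii) By (1.3), (1.5) and (2.1), both $\nabla\ell_k(x^k)$ and $\sum_j\mu_j^k|g_j(x^k)|$ are $O(\|d^k\|)$. If $\mu_j^k>0$, then $s_j^k=0$, so $g_j(x^k)=O(\|d^k\|)$. Thus $E_k(x^k)=O(\|d^k\|)$, and (i) applies. ∎

**Remark 1** If the algorithm stops at $x^k$, then $E_k(x^k)=0$ by (1.3) and (1.5). The proof of (i) at this single point, with $c=c_k$, needs only A1 and A2 and gives $R_k=0$. So $x^k$ is a KKT point of (P).

**Theorem 2.1** Under A1–A3, $x^{k+1}-x^k\to0$ and $R_k\to0$. Every accumulation point $x^*$ of $\{x^k\}$ is a KKT point of (P) with multiplier $\pi(x^*)$, and of $(\mathrm P_c)$ with multiplier $\pi(x^*)+ce$.

**Proof** By (1.7) and (1.5), $F(x^k)-F(x^{k+1})\ge\alpha\gamma_0t_k|z_k|$. Since $F(x^k)$ is bounded, $t_kz_k\to0$. By (2.1),

$$
\|x^{k+1}-x^k\|^2\le4t_k^2\|d^k\|^2=O(t_k|z_k|)\to0 .
$$

Uniform continuity now gives $R_k-R_{k-1}\to0$.

Suppose that $R_k$ is bounded away from zero on an infinite index set $K$. For large $k\in K$, so is $R_{k-1}$. By Lemma 2.2(ii) and (2.1), so are $|z_k|$, $\|d^{k-1}\|$ and $|z_{k-1}|$, and therefore so is $\eta_k$. The remainders in (1.8) are uniform in $k$, because the directions are bounded and the gradients are uniformly continuous near the closure of $\{x^k\}$. Hence (1.7) holds on a fixed interval $(0,\bar t\,]$ for all large $k\in K$. So $t_k$ is also bounded away from zero on $K$, which contradicts $t_kz_k\to0$.

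Thus $R_k\to0$ and $R(x^*)=0$. The assertion about $(\mathrm P_c)$ follows by passing to the limit in (2.2) and in $u_j^k\ge\iota$, $j\in I_2$. ∎

We turn to the second estimate of (0.1).

**Lemma 2.3** Under A1–A3, $|z_k|+\|d^k\|=O(R_k)$ for large $k$. Consequently $z_k$, $d^k$, $\tilde d^k$ and $\eta_k$ tend to zero.

**Proof** Take $k$ with $R_k\le1$, and omit the index $k$ and the argument $x^k$. Put

$$
\hat u=u-\phi,\qquad \hat s=-g-\phi .
$$

Then $\min\{\hat u,\hat s\}=0$, so these vectors are nonnegative and orthogonal. By (2.3) and the definition of $s$,

$$
\nabla F+N\hat u=O(R),\qquad N^Td=\hat s-s+\phi+\eta z\gamma. \tag{2.4}
$$

For $j\notin I_k$ we have $-g_j>R^{1/2}\ge R\ge\phi_j$, so $\hat s_j>0$ and $\hat u_j=0$. Therefore $\hat u^Ts\ge0$ by (1.4). From (1.5), (2.4) and $z\le0$,

$$
\gamma_0|z|\le-\nabla F^Td=\hat u^TN^Td+O(R)\le\hat u^T\phi+O(R)=O(R).
$$

In particular $N^Td=\hat s-s+O(R)$.

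Let $w=\mu-\mu_0\hat u$. Lemma 2.2(ii) and $\|\phi\|\le R$ give $w=O(\|d\|)$. Complementarity gives

$$
w^T(\hat s-s)=\mu^T\hat s+\mu_0\hat u^Ts\ge0 .
$$

By (1.3) and (2.4), $Bd=-Nw+O(R)$. Hence

$$
a\|d\|^2\le d^TBd=-w^T(\hat s-s)+O(R\|d\|)\le O(R\|d\|),
$$

so $\|d\|=O(R)$. The last assertion follows from Theorem 2.1 and Steps 4 and 6. ∎

## 3 Strong and superlinear convergence

Fix an accumulation point $x^*$ of $\{x^k\}$ and put $\lambda^*=\pi(x^*)$. By Theorem 2.1 and A2, this is the unique KKT multiplier of (P) at $x^*$. The remaining hypotheses of [1] are as follows.

**Assumption A4** (i) $f$ and $g$ are of class $C^2$ on $X^+$.

(ii) $w^T\nabla_{xx}^2L(x^*,\lambda^*)w>0$ for every $w\neq0$ that is orthogonal to all $\nabla g_j(x^*)$ with $j\in I_2$ or $\lambda_j^*>0$.

**Assumption A5** $\|(\nabla_{xx}^2L(x^*,\lambda^*)-B_k)d^k\|=o(\|d^k\|)$.

For completeness we first recover the strong convergence theorem of [1], which does not assume A5. Its proof combines the classical arguments of Ostrowski [19] and Robinson [20]. It is the only place where A4(ii) occurs, and it is not used afterwards.

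**Theorem 3.1** Under A2–A4, $x^k\to x^*$.

**Proof** Otherwise the sequence crosses every small sphere about $x^*$ infinitely often. Since $x^{k+1}-x^k\to0$, each such sphere contains an accumulation point. So there are KKT points $\bar x^i\to x^*$, $\bar x^i\ne x^*$, with multipliers $\lambda^i=\pi(\bar x^i)\to\lambda^*$.

Pass to a subsequence on which $(\bar x^i-x^*)/\|\bar x^i-x^*\|\to w$ and $J=I_2\cup\{j:\lambda_j^i>0\}$ is fixed. Then $J$ contains the supports of $\lambda^i$ and $\lambda^*$. For $j\in J$ we have $g_j(\bar x^i)=0=g_j(x^*)$, so $\nabla g_j(x^*)^Tw=0$. Hence

$$
w^T\big(\nabla_xL(\bar x^i,\lambda^i)-\nabla_xL(x^*,\lambda^i)\big)=-w^TN(x^*)(\lambda^i-\lambda^*)=0 .
$$

Dividing by $\|\bar x^i-x^*\|$ and passing to the limit gives $w^T\nabla^2_{xx}L(x^*,\lambda^*)w=0$, contrary to A4(ii). ∎

We now examine the full step $y^k=x^k+d^k+\tilde d^k$.

**Lemma 3.1** Assume A2, A3 and A4(i). Then $\tilde d^k=o(\|d^k\|)$, and $y^k\in X^+$ for large $k$. Moreover, $g_j(y^k)=o(\|d^k\|^2)$ for those $j$ with $\mu_j^k>0$.

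**Proof** For $j\in I_k$ we have $|g_j(x^k)|\le\max\{R_k^{1/2},R_k\}\to0$, so $G_k\to0$. Every subsequence has a further subsequence on which $I_k\equiv J$, $x^k\to\bar x$ and $B_k$ converges. Then $J\subseteq I(\bar x)$, and the limit of $V_k$ is nonsingular by Lemma 1.1(ii). Thus $\{V_k^{-1}\}$ is bounded.

Omit the index $k$ and put $q=\|d\|^2+\eta|z|$. We have $d\to0$, $\eta\to0$, $z=O(\|d\|)$, $2<\tau<3$ and $0<\nu<1$. Therefore

$$
q=o(\|d\|),\qquad \omega=o(\|d\|^2),\qquad q\|d\|\le(\|d\|^{3-\tau}+\eta^{1-\nu})\,\omega=o(\omega). \tag{3.1}
$$

Since $g_j(x+d)+s_j=\gamma_j\eta z+O(\|d\|^2)$, the right side of (1.6) is $O(q)$. So its solution satisfies $(\tilde d,h)=O(q)=o(\|d\|)$, and the replacement in Step 4 eventually does not occur.

Let $j\in I_k$. Then $G_j=O(|g_j(x)|)=O(s_j+\|d\|)$. The second block of (1.6) and (3.1) give

$$
\begin{aligned}
g_j(y)&=g_j(x+d)+\nabla g_j(x)^T\tilde d+O(q\|d\|)\\
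&=-s_j-\omega+G_jh_j+O(q\|d\|)=-(1+o(1))(s_j+\omega).
\end{aligned}
$$

This is negative for large $k$. If $\mu_j>0$, then $s_j=0$, so it is $o(\|d\|^2)$.

For $j\notin I_k$, Lemma 2.3 gives $g_j(y)\le-R_k^{1/2}+O(R_k)\le0$ for large $k$. ∎

The last line shows why identification is unnecessary. A constraint outside the working set is too far from its bound to be reached in one step, whether or not it is active at $x^*$.

**Lemma 3.2** Assume A2, A3, A4(i) and A5. Let $x^k\to x^*$ along an infinite index set $K$. Then $t_k=1$ for large $k\in K$, and $\|d^{k+1}\|=o(\|d^k\|)$ along $K$.

**Proof** All limits are taken along $K$. Since $\eta_k\to0$, (1.3) and Lemma 2.2(ii) give $\mu_0^k\to1$ and $\mu^k\to\lambda^*+ce$. Hence $\nabla^2\ell_k\to\nabla_{xx}^2L(x^*,\lambda^*)$ uniformly on the segment $[x^k,y^k]$.

Omit the index $k$ and put $p=y-x=d+o(\|d\|)$. By (1.3) and A5,

$$
\nabla\ell(x+tp)=-(1-t)Bd+o(\|d\|)\qquad\text{uniformly for }t\in[0,1]. \tag{3.2}
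$$

Multiplying by $p$ and integrating gives $\ell(y)-\ell(x)=-\frac12d^TBd+o(\|d\|^2)$. By Lemma 3.1, $\mu^Tg(y)=o(\|d\|^2)$. So (1.5), (2.1) and $\alpha<\frac12$ yield, for large $k$,

$$
\begin{aligned}
\mu_0\big(F(y)-F(x)\big)&=-\tfrac12d^TBd-\sum_{j\in I}\mu_j|g_j(x)|+o(\|d\|^2)\\
&\le\tfrac12\gamma_0z+o(|z|)\le\alpha\gamma_0z<0 .
\end{aligned}
$$

Since $0<\mu_0\le1$, this and (1.4) give $F(y)-F(x)\le\alpha\gamma_0z=\alpha\nabla F(x)^Td$. As $y\in X^+$, the step $t_k=1$ is accepted.

Now (3.2) at $t=1$ and Lemma 3.1 show that $E_k(x^{k+1})=o(\|d^k\|)$. By Lemmas 2.3 and 2.2(i),

$$
\|d^{k+1}\|=O(R_{k+1})=O(E_k(x^{k+1}))=o(\|d^k\|). \qquad ∎
$$

**Theorem 3.2** Assume A2, A3 and A4(i), and let A5 hold at some accumulation point $x^*$. Then $x^k\to x^*$, $t_k=1$ for large $k$, and

$$
\|x^{k+1}-x^*\|=o(\|x^k-x^*\|).
$$

In particular this holds under A2–A5, which is Theorem 3.2 of [1].

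**Proof** There are $\delta>0$ and $k_1$ such that

$$
k\ge k_1,\quad \|x^k-x^*\|\le\delta\quad\Longrightarrow\quad\|d^{k+1}\|\le\tfrac12\|d^k\|. \tag{3.3}
$$

Otherwise a subsequence tending to $x^*$ would contradict Lemma 3.2.

Put $\Delta_k=\|x^k-x^*\|+4\|d^k\|$. Since $d^k\to0$, some $l\ge k_1$ has $\Delta_l\le\delta$. If $k\ge l$ and $\Delta_k\le\delta$, then (3.3) and $\|x^{k+1}-x^k\|\le2\|d^k\|$ give $\Delta_{k+1}\le\Delta_k$. By induction, $\|d^{k+1}\|\le\frac12\|d^k\|$ for all $k\ge l$. So $\{x^k\}$ converges, necessarily to $x^*$.

Lemma 3.2 now applies to the whole sequence. Thus $t_k=1$ eventually, and

$$
\|x^{k+1}-x^*\|\le2\sum_{i>k}\|d^i\|\le4\|d^{k+1}\|=o(\|d^k\|).
$$

Finally, $x^*-x^k=d^k+\tilde d^k+(x^*-x^{k+1})=d^k+o(\|d^k\|)$. Hence $\|d^k\|/\|x^k-x^*\|\to1$, and the rate follows. ∎

**Remark 2** Assumptions A3 and A5 supply positive curvature along the steps actually taken, and they do not imply A4(ii). For example, take $f(x_1,x_2)=x_1^2/2$ with no constraints, $x^0=(1,0)^T$, and $B_k$ equal to $(k+2)/(k+1)$ times the identity. Then $x^{k+1}=x^k/(k+2)$. The hypotheses of Theorem 3.2 hold, although the limit is a nonisolated minimizer. As in [1], A5 is a hypothesis on the matrices, and we do not claim that a particular update satisfies it.
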